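# Dense minimum-cost flow with polynomially bounded data in $n^{2+o(1)}$ Boolean gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that dense minimum-cost flow can be solved in almost-linear time with neither indexed memory nor random bits. Consider a directed graph with $n$ vertices, at most $m$ arcs ($n\le m\le n^2$), no parallel arcs, and polynomially bounded integer capacities, costs, and demands. For every fixed $\varepsilon>0$, a deterministic multitape Turing machine finds an optimal integral flow and an integer dual, or reports infeasibility, in $O(n^{1+\varepsilon}\sqrt m)$ steps. For such data, edge-capacitated maximum flow and minimum-cost flow therefore have ordinary Boolean circuits of size $n^{2+o(1)}$. In particular, the circuit complexity of bipartite perfect matching is $n^{2+o(1)}$. The main step replaces the dense parts of a convex flow problem by stars. If these parts have minimum degree $\delta$, the replacement remains useful until the optimality gap is nearly $\delta^2$, even when individual potentials move far outside the range of a Newton step.

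## 1 Main result

**Theorem 1.1.** *Fix constants $C,\varepsilon>0$. Consider directed graphs with $n\ge2$ vertices and at most $m$ arcs, where $n\le m\le n^2$, such that*

- *no ordered pair of vertices carries more than one arc, and*
- *all lower bounds, capacities, costs, and demands are integers in $[-n^C,n^C]$.*

*A deterministic multitape Turing machine, given the lists of arcs and demands, halts within*
$$O\big(n^{1+\varepsilon}\sqrt m\big)$$
*steps. It either outputs an integral minimum-cost feasible flow with an optimal integer dual potential, or correctly reports that no feasible flow exists.*

**Corollary 1.2.** *Fix $C>0$. For $n$-vertex graphs given by matrices of integers in $[-n^C,n^C]$, each of the following problems has Boolean circuits of size $n^{2+o(1)}$, with fan-in two and no random inputs:*

- *minimum-cost flow, maximum $s$–$t$ flow, and minimum $s$–$t$ cut;*
- *minimum-cost bipartite perfect matching;*
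- *single-source distances with negative lengths but no negative cycle.*

*The smallest circuit deciding whether an $n\times n$ bipartite graph has a perfect matching has size $n^{2+o(1)}$.*

On a word RAM, dense minimum-cost flow takes $n^2\log n\,(\log\log n)^{O(1)}$ randomized operations [Ste26]. For all densities there is a randomized near-linear algorithm [Wic26] and a deterministic $m^{1+o(1)}$ algorithm [vdBCP+23]. These algorithms make long chains of adaptive memory accesses. Simulated directly on tapes or by gates, each access costs a scan of the memory.

The best circuit bounds we can extract from published work come from other algorithms. The parallel interior point methods of [LS14, vdBGJV25] have depth $\widetilde O(\sqrt n)$ and give randomized circuits of size $\widetilde O(m\sqrt n)$, which is $\widetilde O(n^{5/2})$ on dense graphs. For perfect matching, the determinant test [Lov79] gives randomized circuits of size $n^{\omega+o(1)}$, where $\omega$ is the matrix multiplication exponent. Removing the random inputs by Adleman's argument [Adl78] multiplies these sizes by the input length.

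Theorem 1.1 is almost linear only when $m=n^{2-o(1)}$. For $m=O(n)$ it gives $O(n^{3/2+\varepsilon})$. It does not improve the word-RAM bounds.

### 1.1 Logarithmic factors and constants

Two integers $k,p\ge2$, depending only on $\varepsilon$, are chosen in Section 8. Let $K$ be the least power of two with $K\ge n^{1/k}$. The notation $\widetilde O(\cdot)$ hides powers of $\log n$. These powers, and the exponents implied by the word "polynomial", may depend on $C,k,p$. **The exponent in $K^{O(1)}$ is always absolute.**

Calls are nested to depth $O(k)$, so a polylogarithmic loss at each level is polylogarithmic overall. We assume that $n$ is large enough for $\sqrt K$ to exceed every polylogarithmic quantity below. The finitely many smaller inputs are handled by a table.

### 1.2 Machine model and notation

A *pass* over $S$ records of polylogarithmic length sorts and scans them, doing arithmetic on individual records. By merge sort it takes $\widetilde O(S)$ steps. A step of a parallel RAM with $S$ processors and $S$ cells takes a constant number of passes, by sorting the memory requests. Thus $\widetilde O(1)$ passes suffice for a sparse matrix–vector product, a layer of breadth-first search, list ranking, a maximum spanning tree, or subtree sums [JáJ92]. Each level of nested calls has its own tapes, and independent subproblems are processed consecutively.

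The incidence matrix $\mathbf B$ satisfies $(\mathbf By)_e=y_v-y_u$ for $e=(u,v)$. A flow $x$ meets the demands $b$ if $\mathbf B^Tx=b$. Potentials are normalized to vanish at one fixed vertex. We write
$$t^+=\max\{t,0\},\qquad t^-=\min\{t,0\},\qquad q(t)=\min\{t^2,1\}.$$

### 1.3 The algorithm and the two reductions

The algorithm minimizes smooth convex functions of the vertex potentials. The difficulty of such a problem is measured by its number of arcs and by the *gap* of the starting point, which is its objective value minus the minimum.

1. *Initialize.* The exact problem reduces to $\widetilde O(m^{1/p})$ convex problems of gap $\widetilde O(m)$. Capacities enter through a $p$-th power penalty (Section 7).
2. *Reduce the gap.* A problem of gap $G$ reduces to $\widetilde O(1+\sqrt{G/G'})$ problems of gap $G'$ on the same graph (Section 4).
3. *Reduce the graph.* A problem of gap at most $\delta^2/K$ reduces to $\widetilde O(1)$ problems with $\widetilde O(n\delta)$ arcs and no larger gap (Section 3).
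4. *Finish.* Alternating the two reductions leads to sparse problems of gap $1/K$. These are solved by Laplacian systems (Sections 5 and 6).

Step 3 is the main contribution. It was suggested by the top-list estimate of [Ste26, Section 9.3], which uses the absence of parallel edges to replace most of a Laplacian by endpoint terms. We do this for a nonlinear objective. Stars have been used in place of expanders before, for example in [BBL+25], and recursive preconditioning of nonlinear flow problems appears in [AKPS19, KPSW19].

### 1.4 Where the exponent two comes from

Level $j$ of the recursion has

- $\widetilde O(nK^{j+1})$ arcs;
- gap at most $K^{2j-1}$;
- $\widetilde O(\sqrt m\,K^{1/2-j})$ calls for each top-level problem.

Each call can afford to process its entire graph from scratch, because the first and third quantities multiply to $\widetilde O(n\sqrt m\,K^{3/2})$ at every level. Large graphs are visited rarely, and only sparse graphs are visited often. No dynamic data structure is used.

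## 2 A barrier with soft capacities

We define the convex problems and expand them exactly around a point. The expansion involves a two-parameter family of scalar functions, which is closed under the operations of Section 3.

### 2.1 Instances and their expansion

An *instance* consists of a weakly connected directed multigraph, demands $b$ met by some strictly positive flow, and arc functions
$$\psi_e(x)=c_ex-w_e\ln x+a_ex^p\qquad(x>0),\qquad w_e\ge1,\quad a_e>0.$$
Its objective is the convex function
$$F(y)=\sum_e\max_{x>0}\big\{(\mathbf By)_e\,x-\psi_e(x)\big\}-b^Ty,\qquad \operatorname{gap}(y)=F(y)-\min F.$$
The maximizer $x_e(y)$ solves $\psi_e'(x)=(\mathbf By)_e$, and $\nabla F(y)=\mathbf B^Tx(y)-b$. Every positive flow $x$ meeting the demands gives
$$\min F\ge-\sum_e\psi_e(x_e).\tag{1}$$

For $\ell,\kappa>0$ define
$$d_{\ell,\kappa}(t)=\max_{\xi>0}\Big\{(\xi-1)t-\ell(\xi-1-\ln\xi)-\kappa\big(\xi^p-1-p(\xi-1)\big)\Big\}.$$
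This function is convex and nonnegative in $t$, vanishes at zero, and is nonincreasing in $\ell$ and in $\kappa$. It obeys the scaling rule
$$d_{\Lambda\ell,\Lambda\kappa}(t)=\Lambda\,d_{\ell,\kappa}(t/\Lambda)\qquad(\Lambda>0).\tag{2}$$

Fix a point $y$ and put
$$x_e=x_e(y),\quad g=\nabla F(y),\quad \ell_e=w_e/x_e,\quad \kappa_e=a_ex_e^{p-1},\quad \sigma_e=\ell_e+\kappa_e,\quad d_e=d_{\ell_e,\kappa_e}.$$
Substituting $x=\xi x_e$ in the definition of $F$ gives
$$F(y+\Delta)-F(y)=g^T\Delta+\sum_ex_e\,d_e\big((\mathbf B\Delta)_e\big).\tag{3}$$
Note that $x_e\sigma_e\ge w_e\ge1$.

### 2.2 Scalar estimates

**Lemma 2.1.** *There is $\theta\in(0,1)$, depending only on $p$, with the following property. Let $\ell+\kappa=1$, $d=d_{\ell,\kappa}$, and $d^{[\Lambda]}(t)=\Lambda d(t/\Lambda)$. Then*

(a) *$\theta\le d''\le1/\theta$ on $[-\theta,\theta]$;*

(b) *$d(t)\ge\theta\min\{t^2,|t|\}$ and $td'(t)-d(t)\ge\theta q(t)$ for all $t$;*

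(c) *$d^{[\Lambda]}(t)\le d(t)/4$ for $t\ge0$ and $\Lambda\ge4^{p-1}$;*

(d) *$d(s+t)\ge d(s^-)+d(t^-)-s^+-t^+$ for all $s,t$.*

*Proof.* We have $d'(t)=\xi-1$, where $\xi>0$ solves
$$t=T(\xi):=\ell(1-1/\xi)+\kappa p(\xi^{p-1}-1).$$
Here $T(1)=0$, and on $[1/2,2]$ the derivative $T'$ lies between two positive constants depending only on $p$. This gives (a). The first part of (b) follows from (a) and convexity. The second follows from $td'(t)-d(t)=\int_0^t\tau d''(\tau)\,d\tau$. Both may require decreasing $\theta$.

For $r\ge0$, the function $1-1/(1+r)$ is concave and vanishes at zero, while $(1+r)^{p-1}-1$ is a polynomial of degree $p-1$ with nonnegative coefficients. Hence $T(1+r/4)\ge T(1+r)/4^{p-1}$. Therefore $d'(t/\Lambda)\le d'(t)/4$, and integration gives (c).

Since $d'>-1$, we have $d(s+t)\ge d(s^-+t^-)-s^+-t^+$. A convex function vanishing at zero is superadditive on arguments of the same sign. This gives (d). □

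Part (c) is the reason for the power penalty. Under the usual two-sided logarithmic barrier, the corresponding function is asymptotically linear in both directions and (c) fails.

**Lemma 2.2.** *If $y+\Delta$ minimizes $F$ and $t=\mathbf B\Delta$, then*
$$\operatorname{gap}(y)\ge\theta\sum_ex_e\sigma_e\,q(t_e/\sigma_e).$$

*Proof.* Stationarity of (3) along $\Delta$ gives $g^T\Delta=-\sum_ex_et_ed_e'(t_e)$. Thus $\operatorname{gap}(y)=\sum_ex_e\big(t_ed_e'(t_e)-d_e(t_e)\big)$. Apply (2) and Lemma 2.1(b). □

### 2.3 Polynomial ranges and finite precision

An instance is *bounded* if, for a polynomial $Q=Q(n)$, it has at most $Q$ arcs, all of $|c_e|,w_e,a_e,1/a_e$ are at most $Q$, and some flow $x^\circ$ with entries in $[1/Q,Q]$ meets its demands. A point is *bounded* if its entries have polynomial magnitude.

**Lemma 2.3.** *A bounded instance has a unique normalized minimizer, and every point of polynomial gap is bounded. On any ball of polynomial radius, the flows $x_e(y)$ and the eigenvalues of the grounded Hessian lie between an inverse polynomial and a polynomial.*

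*Proof.* Put $t=\mathbf By$, so that $b^Ty=\sum_ex_e^\circ t_e$. In the maximum defining $F$, take $x=2x_e^\circ$ if $t_e\ge0$ and $x=x_e^\circ/2$ otherwise. This gives
$$F(y)\ge\|\mathbf By\|_1/(2Q)-n^{O(1)}.$$
Also $F(0)\le n^{O(1)}$, so connectivity bounds the sublevel sets. For bounded $t_e$, the equation $c_e-w_e/x+pa_ex^{p-1}=t_e$ bounds both $x$ and $1/x$. The Hessian is the Laplacian with weights $1/\psi_e''(x_e)$, which proves the remaining claims. □

On such a ball, therefore, the gap, the squared gradient norm, and the squared distance to the minimizer agree up to polynomial factors.

**Finite precision.** To *solve* an instance means to find its minimizer to a prescribed inverse-polynomial accuracy. Flows are computed by bisection and rounded to $O(\log n)$ bits. A rounded flow is the exact flow after a small change of $c_e$, and we apply the constructions below to the instance so changed. Coefficients are rounded upward on a similar grid. New demands are computed exactly from the rounded flows.

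By Lemma 2.3, these changes move the objective, the gradient, and the minimizer by an arbitrarily small inverse polynomial on the region in use. Ranges and accuracies are fixed from the outermost call inward. The nesting depth is constant, so $O(\log n)$ bits suffice at every level. We mention these errors again only where they enter a test or a recurrence.

## 3 Replacing dense pieces by stars

We group arcs with comparable parameters into well-connected pieces of large minimum degree, and send each piece through one new vertex. The resulting objective is an upper bound everywhere. We show that it retains a polylogarithmic share of the available improvement.

### 3.1 Pieces of large minimum degree

**Theorem 3.1.** *Given a multigraph with $M\le n^{O(1)}$ edges, one can deterministically partition its edges into pieces in $\widetilde O(MK^2)$ steps, so that each vertex meets $O(\log n)$ pieces and the following holds for a polylogarithmic $\Gamma\ge1$. For every vertex vector $h$ there are numbers $z_P$ with*
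$$\sum_P\sum_{uv\in P}\big[q(h_u-z_P)+q(h_v-z_P)\big]\le\Gamma\sum_{uv}q(h_u-h_v).\tag{4}$$

The proof is in Appendix A. Applying (4) to a small multiple of $h$ shows that it also holds with $t^2$ in place of $q(t)$.

A *port* of a piece of directed arcs is a vertex in its role as a tail, or in its role as a head, of that piece. Thus a piece is a bipartite multigraph on its ports. Repeatedly deleting ports of low degree can take too many rounds, so we lower the threshold in stages.

**Lemma 3.2.** *Suppose the pieces have $M\le n^{O(1)}$ arcs and $\Pi$ ports in total. In $O(K)$ passes one can delete $O(\delta\Pi)$ arcs so that every remaining port has degree at least $\delta$.*

*Proof.* Choose a constant $s$ with $(K/4)^s>2M$, and put $\delta_i=3^{s-i}\delta$. Let $N_i$ be the total degree of the ports of degree below $\delta_i$ at the end of stage $i$. Stage $0$ does nothing, so $N_0\le\min\{2M,\delta_0\Pi\}$. A round of stage $i\ge1$ deletes all arcs at ports of degree below $\delta_i$.

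Suppose stage $i$, if run to completion, would delete $D$ arcs. Charge each to one port that caused its deletion. Ports that began the stage with degree below $\delta_{i-1}$ receive at most $N_{i-1}$ charges. Any other charged port receives fewer than $\delta_i$ charges, after losing more than $2\delta_i$ arcs that were charged to their opposite ports. Hence $D\le N_{i-1}+D/2$, that is, $D\le2N_{i-1}$.

One of the first $K$ rounds would therefore delete at most $2N_{i-1}/K$ arcs. End the stage just before the first such round. Then $N_i\le4N_{i-1}/K$, so $N_s=0$. At most $4N_0$ arcs are deleted in all. □

### 3.2 The star model

From now on arcs are of two kinds. *Ordinary* arcs join the $n$ original vertices, have $w_e=1$, and number at most two per ordered pair. *Star arcs* are created by the following construction and are never replaced again.

Fix a bounded instance, a bounded point $y$, and an integer $\delta\ge4$. The *class* of an ordinary arc is the pair of powers of two $(\ell,\kappa)$ with
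$$\ell/2<\ell_e\le\ell,\qquad \kappa/2<\kappa_e\le\kappa.$$
By Lemma 2.3 there are $O(\log^2n)$ classes. Within a class, $1\le x_e\ell<2$. Apply Theorem 3.1 to each class and then apply Lemma 3.2. Arcs deleted from their pieces stay in the instance unchanged.

For each remaining piece $P$, remove its arcs and add a center of demand zero. Add an arc from each tail port to the center, and from the center to each head port. Let $\widehat y$ extend $y$ by zero at the centers. If the arcs of $P$ at a port have total flow $X$, give the new arc at that port the coefficients
$$w=X\ell/4,\qquad a=\kappa/(4X^{p-1}),$$
and choose its linear coefficient so that its flow at $\widehat y$ is $X$. Then $w\ge\delta/4\ge1$. Call the new objective $\widehat F$ and its gap function $\widehat{\operatorname{gap}}$.

**Theorem 3.3.** *For an instance with $M$ arcs, the star model is built in $\widetilde O(MK^2)$ steps. It is bounded, and it has $\widetilde O(n\delta)$ ordinary arcs and $\widetilde O(n)$ new star arcs. Moreover:*

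(a) *If $\widehat\Delta$ restricts to $\Delta$ on the old vertices, then*
$$F(y+\Delta)-F(y)\le\widehat F(\widehat y+\widehat\Delta)-\widehat F(\widehat y).$$
*In particular, $\widehat{\operatorname{gap}}(\widehat y)\le\operatorname{gap}(y)$.*

(b) *If $\operatorname{gap}(y)\le\delta^2/K$, then $\widehat{\operatorname{gap}}(\widehat y)\ge\operatorname{gap}(y)/(8\Lambda)$ for a polylogarithmic $\Lambda$.*

*Proof.* There are $\widetilde O(n)$ ports, which gives the size bounds. Routing $x^\circ$ through the centers, together with Lemma 2.3, shows that the model is bounded.

**The upper bound.** The gradient of $\widehat F$ at $\widehat y$ is $g$, extended by zeros. In the expansion (3) of $\widehat F$, a new arc has parameters $(\ell/4,\kappa/4)$. Distribute its term among the arcs at its port in proportion to $x_e$. A replaced arc $e$, whose two star arcs have increments $s$ and $t$, then receives
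$$x_e\big[d_{\ell/4,\kappa/4}(s)+d_{\ell/4,\kappa/4}(t)\big]\ge x_ed_{\ell/2,\kappa/2}(s+t)\ge x_ed_e(s+t).$$
The first inequality is convexity combined with (2). Since $s+t=(\mathbf B\Delta)_e$, this proves (a).

**Placing the centers.** Let $y+\Delta$ minimize $F$, and put $G=\operatorname{gap}(y)$. Set
$$A=4/\theta,\qquad \Lambda=8A^2\Gamma/\theta^2+4^p.$$
Within a class, write $\sigma=\ell+\kappa$ and $d=d_{\ell/\sigma,\kappa/\sigma}$. Apply (4) to $h=\Delta/\sigma$, and extend $\Delta$ to $\widehat\Delta$ by giving the center of $P$ the value $\sigma z_P$. The *value* of a tail port $u$ is $z_P-h_u$, and that of a head port $v$ is $h_v-z_P$. A replaced arc with port values $\alpha_e,\alpha_e'$ satisfies
$$d_e\big((\mathbf B\Delta)_e\big)\ge\sigma\,d(\alpha_e+\alpha_e').\tag{5}$$
Flows within a class differ by a factor less than two, and $\sigma/2<\sigma_e\le\sigma$. Thus (4) and Lemma 2.2 give
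$$\mathcal Q:=\sum_{e\text{ replaced}}x_e\sigma\big[q(\alpha_e)+q(\alpha_e')\big]\le4\Gamma G/\theta.\tag{6}$$

**Few ports move.** Call a port *small* if its value has magnitude at most one, and *large* if the magnitude exceeds $A$. A port that is not small contributes at least $\delta$ to $\mathcal Q$, since $x_e\sigma\ge1$. The number of such ports is therefore at most
$$\frac{4\Gamma\delta}{\theta K}\le\frac{\delta}{18A}.$$
At most two arcs join any pair of ports. Hence, at every port, at most a $1/(9A)$ fraction of the arcs lead to ports that are not small.

**Paying for the large ports.** Put $J(\alpha)=d^{[\Lambda]}(\alpha)$ if $|\alpha|>A$, and $J(\alpha)=0$ otherwise. Since $A/\Lambda\le\theta$, Lemma 2.1(a) gives
$$d^{[\Lambda]}(\alpha)\le J(\alpha)+\frac{A^2}{\theta\Lambda}\,q(\alpha).\tag{7}$$
We claim that every piece satisfies
$$\sum_{e\in P}x_eS_e\ge0,\qquad S_e:=d(\alpha_e+\alpha_e')-J(\alpha_e)-J(\alpha_e').\tag{8}$$
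Give a port of value $\alpha$ the credit
$$\pi(\alpha)=\begin{cases}d(\alpha/2),&\alpha>A,\\2,&\alpha<-A,\\0,&|\alpha|\le A.\end{cases}$$

For $\alpha>A$, Lemma 2.1(b) gives $\pi(\alpha)\ge\theta\alpha/2$, so $\pi(\alpha)\ge2$ and $\alpha\le A\pi(\alpha)/2$. Part (c) gives $J(\alpha)=2d^{[\Lambda/2]}(\alpha/2)\le\pi(\alpha)/2$.

For $\alpha<-A$, we use that $d-d^{[\Lambda]}$ is nonincreasing on the negative axis, because $d'$ is increasing. With Lemma 2.1(b) and (7), this yields
$$d(\alpha)-J(\alpha)\ge d(-A)-d^{[\Lambda]}(-A)\ge4-1=3.$$

There are now three cases for an arc with port values $\alpha,\alpha'$.

1. *Neither port is large.* Then $S_e\ge0$.
2. *The port $\alpha$ is large and $\alpha'$ is small.* If $\alpha>A$, then $d(\alpha+\alpha')\ge\pi(\alpha)$. If $\alpha<-A$, then $d(\alpha+\alpha')\ge d(\alpha)-1$ by Lemma 2.1(d). In both situations $S_e\ge\pi(\alpha)/2$.
3. *One port is large and the other is not small.* By Lemma 2.1(d), $S_e$ is at least the sum of $d(\alpha^-)-\alpha^+-J(\alpha)$ over its two ports. This term is nonnegative for $\alpha<-A$, at least $-A$ for $|\alpha|\le A$, and at least $-(A+1)\pi(\alpha)/2$ for $\alpha>A$. A large port has credit at least two, so $S_e\ge-2A\big(\pi(\alpha)+\pi(\alpha')\big)$.

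Collect these bounds at the large ports. At a large port of degree $D$ and credit $\pi$, at most $D/(9A)$ arcs are in the third case and the rest are in the second. Since $1\le x_e\ell<2$, its contribution to $\ell\sum_ex_eS_e$ is at least
$$\pi D\left[\frac12\Big(1-\frac1{9A}\Big)-\frac{4A}{9A}\right]\ge0.$$
This proves (8).

**A short step in the model.** Take $\eta=1/(4\Lambda)$ and evaluate the model at $\widehat y+\eta\widehat\Delta$. By (2), a replaced arc receives exactly
$$\eta\,x_e\sigma\big[d^{[\Lambda]}(\alpha_e)+d^{[\Lambda]}(\alpha_e')\big].$$
Every retained arc satisfies $d_e(\eta t)\le\eta d_e(t)$. Combining (3) and (5)–(8),
$$\widehat F(\widehat y+\eta\widehat\Delta)-\widehat F(\widehat y)\le\eta\left[F(y+\Delta)-F(y)+\frac{A^2}{\theta\Lambda}\mathcal Q\right]\le-\frac{\eta G}{2}.$$
This is (b). □

## 4 Following a path of demands

We reduce the gap by moving the demands gradually from those met at the starting point to the true ones. Step lengths are found by trial, and the number of trials is bounded by convexity.

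A *$G$-solver* solves a bounded instance within a known time bound whenever its starting point has gap at most $G$.

**Lemma 4.1.** *Let $G$ be at most polynomial and $G'$ at least inverse polynomial. A bounded instance with a starting point of gap at most $G$ can be solved by $\widetilde O(1+\sqrt{G/G'})$ calls to a $G'$-solver, plus $\widetilde O(1)$ passes per call. The calls concern bounded instances that differ from the given one only in their demands.*

*Proof.* **The path.** Let $y_1$ be the starting point and $g=\nabla F(y_1)$. For $0\le\lambda\le1$, put $F_\lambda(y)=F(y)-\lambda g^Ty$. The flow $(1-\lambda)x^\circ+\lambda x(y_1)$ meets the demands $b+\lambda g$, so these instances are uniformly bounded. Write $y_\lambda$ for the minimizer of $F_\lambda$; at $\lambda=1$ this is the starting point. Put $h(\lambda)=g^T(y_1-y_\lambda)$.

For $\lambda'<\lambda$, the inequality $F_\lambda(y_\lambda)\le F_\lambda(y_{\lambda'})$ gives
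$$0\le F_{\lambda'}(y_\lambda)-\min F_{\lambda'}\le(\lambda-\lambda')\big(h(\lambda')-h(\lambda)\big).\tag{9}$$
Thus $h$ is nonincreasing, with $h(1)=0$. Similarly, $F_\lambda(y_\lambda)\le F_\lambda(y_1)$ gives
$$\lambda h(\lambda)\le F(y_1)-F(y_\lambda)\le G.\tag{10}$$

**The trials.** To cross a dyadic interval $[\lambda',\lambda]$, run the $G'$-solver on $F_{\lambda'}$ from the current approximation of $y_\lambda$. Abort it if it exceeds its time or range bounds. Accept its output if the output is in range and has a sufficiently small gradient. Otherwise cross the upper half of the interval and then the lower half. Begin with $[0,1]$.

By Lemma 2.3, an accepted point is accurate whether or not the solver's promise held. We choose the tolerances so that a call with a valid promise is always accepted, and so that starting from an approximation of $y_\lambda$ adds at most $G'/2$ to the gap.

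**Counting failures.** By (9), a failure on an interval of length $2^{-i}$ means that $h$ drops by at least $2^iG'/2$ on it. Since $h(0)$ is polynomial, this forces $i=O(\log n)$. Let $R=\lceil\sqrt{G/G'}\rceil$. Only $R$ intervals of this length lie below $R2^{-i}$. By (10), the total drop of $h$ above that point is at most $2^iG/R$. Hence at most $R+2G/(G'R)\le3R$ intervals of each length fail, and each failure creates two trials. □

## 5 A deterministic Laplacian solver

The lowest level needs linear systems solved in few passes. We use a maximum spanning tree preconditioner in the manner of Vaidya, followed by elimination, sparsification, and recursion; see [ST14] for that scheme and its history.

We use the following standard property of preconditioned Chebyshev iteration [GO88, ST14]. If two Laplacians agree within a known factor $\chi$ in the positive-semidefinite order, a system in one reduces to $O(\sqrt\chi\log n)$ multiplications by it and solves in the other. For polynomial condition numbers, errors in these operations are amplified at most polynomially. Inverse-polynomial accuracy in the inner solves therefore suffices.

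**Lemma 5.1.** *Let a connected graph have $M\le n^{O(1)}$ edges whose weights lie between an inverse polynomial and a polynomial. A Laplacian system with a polynomially bounded zero-sum right-hand side can be solved deterministically to any inverse-polynomial accuracy in $\widetilde O(MK^{O(1)})$ steps.*

*Proof.* If $M\le K^2$, use exact elimination. Otherwise let $\mathbf L$ be the Laplacian and $T$ a rooted maximum-weight spanning tree. The volume of a vertex set is its total unweighted degree in the graph.

**Portals.** Let $\nu(v)=\lfloor\operatorname{vol}(T_v)/K\rfloor$, where $T_v$ is the subtree at $v$. Call $v$ a *portal* if $\nu(v)$ is positive and exceeds $\nu(u)$ for every child $u$. The values at the children sum to at most $\nu(v)$. By induction, a subtree with $\nu(v)\ge1$ has at most $2\nu(v)-1$ portals. So there are between $1$ and $4M/K$ portals.

Remove the portals from $T$ and consider a component with top vertex $v$. If $\nu(v)=0$, the component is $T_v$. Otherwise follow children of equal $\nu$ down to a portal $u$; the component is $T_v\setminus T_u$. In both cases it has volume less than $K$ and is adjacent to at most two portals.

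**Rerouting.** For a portal $u$, put $\rho(u)=u$. For any other vertex, let $\rho(u)$ be the portal adjacent to its component whose tree path from $u$ has the larger minimum weight. For each edge $uv$ whose tree path meets a portal, add an edge $\rho(u)\rho(v)$ of the same weight to a graph $H$. Its *local paths* are the tree paths from $u$ to $\rho(u)$ and from $v$ to $\rho(v)$. Any other edge has its own tree path as its only local path.

Since $T$ has maximum weight, each tree edge on a local path of $uv$ is at least as heavy as $uv$. Local paths have at most $K$ edges, and each tree edge lies on at most $K$ of them. Cauchy–Schwarz gives
$$\mathbf L\preceq3(K^2\mathbf L_T+\mathbf L_H),\qquad \mathbf L_H\preceq3(\mathbf L+K^2\mathbf L_T).$$
Hence $\mathbf L_1=K^2\mathbf L_T+\mathbf L_H$ satisfies $\mathbf L/3\preceq\mathbf L_1\preceq7K^2\mathbf L$.

**Elimination and stars.** Eliminate the non-portals from $\mathbf L_1$, at cost $K^{O(1)}$ per component. Each component leaves at most one edge, whose weight is the series conductance of a tree path. The result is a Laplacian $\mathbf L_2$ on the portals, with $O(M)$ edges and weights of polynomial range.

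Apply Theorem 3.1 to each dyadic weight class of $\mathbf L_2$. Replace each piece by a star, weighting the edge at $v$ by the weighted degree of $v$ in the piece. This gives a Laplacian $\mathbf L_3$ with $\widetilde O(M/K)$ edges. By the quadratic form of (4), its Schur complement onto the portals lies between $\mathbf L_2/2$ and $2\Gamma\mathbf L_2$. A system in that Schur complement is a system in $\mathbf L_3$ with zero right-hand side at the centers.

**Recursion.** Two nested Chebyshev iterations reduce $\mathbf L$ to $\widetilde O(K)$ systems in $\mathbf L_3$. The running time satisfies
$$\mathcal T(M)=\widetilde O(K)\,\mathcal T\big(\widetilde O(M/K)\big)+\widetilde O(MK^{O(1)}).$$
The recursion has constant depth, and the sizes at each depth sum to $\widetilde O(M)$. □

## 6 The complete recursion

**Theorem 6.1.** *Let $n\le m\le n^2$. A bounded instance with $O(m)$ arcs, all ordinary, and a starting point of gap $\widetilde O(m)$ can be solved deterministically in $\widetilde O(n\sqrt m\,K^{O(1)})$ steps.*

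*Proof.* Put $G_j=K^{2j-1}$. For $0\le j\le k$ we construct a $G_j$-solver for bounded instances with $\widetilde O(nK^{j+1})$ ordinary arcs and $\widetilde O(n)$ star arcs. Let $\mathcal T_j$ be its running time.

**Level zero.** Let $\mathbf H=\nabla^2F(y)$ at the starting point. By Lemma 2.1(a) its weights are $\Theta(x_e/\sigma_e)$, and $x_e/\sigma_e\ge\sigma_e^{-2}$. Hence there is a constant $r>0$ such that $\|\Delta\|_{\mathbf H}\le r$ implies $|(\mathbf B\Delta)_e|\le\theta\sigma_e$ for all $e$. On this ball the Hessian is within constant factors of $\mathbf H$.

The gap is at most $1/K$, so no term in Lemma 2.2 is truncated. The minimizer is therefore at $\mathbf H$-distance $O(K^{-1/2})$ from $y$. Gradient descent in the $\mathbf H$-norm, with a small constant step, contracts this distance by a constant factor and stays in the ball. It needs $O(\log n)$ systems in $\mathbf H$. Lemma 5.1 gives $\mathcal T_0=\widetilde O(nK^{O(1)})$.

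**Level $j\ge1$.** Build the star model at the current point with $\delta=K^j$. It has $\widetilde O(nK^j)$ ordinary arcs, $\widetilde O(n)$ star arcs, and gap at most $G_j=\delta^2/K$. Solve it by Lemma 4.1, using $\widetilde O(K)$ calls to level $j-1$, and discard the potentials of the new centers. By Theorem 3.3, the new point $y'$ satisfies
$$\operatorname{gap}(y')\le\Big(1-\frac1{8\Lambda}\Big)\operatorname{gap}(y)+\zeta,$$
where the numerical error $\zeta$ is an inverse polynomial of our choice. The gap stays at most $G_j$, and $O(\Lambda\log n)$ repetitions solve the instance. All models are built from the same instance at points of gap at most $G_j$, so their ranges do not grow with the repetitions. We obtain
$$\mathcal T_j=\widetilde O\big(nK^{j+3}+K\mathcal T_{j-1}\big),\qquad\text{and hence}\qquad\mathcal T_j=\widetilde O\big(nK^{j+O(1)}\big).$$

**The top level.** Take $j=\lfloor\log_K(m/n)\rfloor$. Then $m\le nK^{j+1}$ and $K^j\le m/n\le\sqrt m$. Lemma 4.1 solves the given instance with $\widetilde O(\sqrt m\,K^{1/2-j})$ calls to level $j$. □

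## 7 Initialization and exact output

We keep an integral feasible flow and improve it by circulations obtained from Theorem 6.1. The power penalty lets a circulation exceed the residual capacities, and scaling it back loses a factor of about $m^{1/p}$ in progress.

**Lemma 7.1.** *The problem of Theorem 1.1 reduces to $\widetilde O(m^{1/p})$ applications of Theorem 6.1, each with $\widetilde O(1)$ further passes over $O(m)$ records.*

*Proof.* **A feasible start.** Report infeasibility if a lower bound exceeds its capacity or the demands do not sum to zero. Otherwise shift the lower bounds to zero and optimize loops separately. Let $u$ and $b$ be the resulting capacities and demands. Add a hub, joined to every vertex in both directions by arcs of capacity $\|b\|_1+1$ and cost $1+2\sum_e|c_e|u_e$. From here on $n$ counts the hub. Start by routing all demands through it.

The cost of our flow will never increase, so the total flow on hub arcs stays at most $\|b\|_1$. Every hub arc therefore keeps residual capacity at least one. An optimal integral flow uses the hub exactly when the input is infeasible.

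**The penalized residual problem.** Let the residual graph of the current flow have $M=O(m)$ arcs, with integer capacities $r_e\ge1$ and costs $c_e$. It has at most two arcs per ordered pair. Let $E$ be the current cost minus the optimum. For $\mu>0$ take zero demands and
$$\psi_e(x)=c_ex/\mu-\ln x+(x/r_e)^p.$$
Each residual arc lies on a simple cycle through the hub. Sending $1/M$ around one such cycle for each arc gives a circulation $x^\circ$ with entries in $[1/M,1]$. Thus the instance is bounded whenever $\mu$ and $1/\mu$ are at most polynomial.

Let $y$ be its minimizer, $x=x(y)$, $\tau_e=(x_e/r_e)^p$, and $V=\sum_e\tau_e$. Then $x$ is a circulation and
$$c_e/\mu-(\mathbf By)_e=(1-p\tau_e)/x_e.\tag{11}$$
Pair (11) first with $x$, and then with an optimal residual circulation, whose entries lie in $[0,r_e]$. This gives
$$c^Tx=-\mu(pV-M),\qquad E\le p\mu\sum_e(x_e/r_e)^{p-1}\le p\mu(M+V).\tag{12}$$

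**Warm starts.** Let $\mu_0$ be the least power of two exceeding $\sum_e|c_e|r_e$. At $\mu_0$, the point $0$ has gap $O(M\log n)$, by (1) applied to $x^\circ$. To pass from $\mu$ to $\mu/2$ we double the potentials, as in [Wic26]. By (1), applied to $x$, and (11), the gap of $2y$ in the new instance is at most
$$\sum_e\max_{\xi>0}\Big\{\ln\xi-2(\xi-1)+\tau_e\big(2p(\xi-1)-\xi^p+1\big)\Big\}=O(M+V).$$

A *phase* solves these instances for $\mu=\mu_0,\mu_0/2,\dots$. It stops when the computed value of $V$ exceeds $3M$, or otherwise once $\mu\le1/(16pMn)$. Every solve starts at gap $\widetilde O(m)$.

**An improving circulation.** Suppose the phase stops for the first reason, so that $V\ge2M$. We have $E\le10pM\mu$. This is immediate at $\mu_0$, and otherwise follows from (12) at the preceding scale, where $V\le4M$. The circulation $z=x/(2V^{1/p})$ satisfies $0\le z\le r/2$ and
$$c^Tz\le-\tfrac12\mu M^{1-1/p}\le-\frac{E}{20pM^{1/p}}.$$
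Round $z$ to a fine dyadic grid and repair its imbalance on the hub arcs. This keeps it within the capacities and retains at least half of its gain.

Now round it to an integral circulation one bit at a time, as in [Coh95]. The arcs whose last bit is one form an undirected graph with even degrees. Pair them at each vertex to get closed trails, and use list ranking to orient each trail in a direction of nonpositive cost. Pushing one grid unit around every trail clears the last bit, and each entry stays between its floor and its ceiling.

Add the result to the current flow. Its cost is negative, and $E$ shrinks by a factor $1-\Omega(m^{-1/p})$. Since $E$ is a nonnegative integer of polynomial size, only $O(m^{1/p}\log n)$ phases stop for the first reason.

**An integer dual.** Suppose a phase stops for the second reason, so that $V\le4M$. By (11), the potential $\mu y$ gives every residual arc a reduced cost of at least $-4pM\mu\ge-1/(4n)$. Its computed approximation $\tilde y$ therefore satisfies
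$$\tilde y_v-\tilde y_u\le c_e+\frac1{2n}$$
for each residual arc $e=(u,v)$.

We round with a common shift, as in [Ste26, Lemma 10.3]. For each vertex $v$, exactly one of the shifts $s=0,\frac1{2n},\dots,\frac{2n-1}{2n}$ puts the fractional part of $\tilde y_v+s$ below $1/(2n)$. Sorting finds a shift for which this happens at no vertex. Then
$$\lfloor\tilde y_v+s\rfloor=\Big\lfloor\tilde y_v+s-\frac1{2n}\Big\rfloor\le\lfloor\tilde y_u+s\rfloor+c_e.$$
All residual reduced costs are now nonnegative, so the current flow and this integer potential are optimal. If the flow uses the hub, report infeasibility. Otherwise delete the hub and restore the lower bounds and loops. □

## 8 Proof of the main result

*Proof of Theorem 1.1.* By Lemma 7.1 and Theorem 6.1, the machine takes
$$\widetilde O\big(m^{1/p}\,n\sqrt m\,K^{O(1)}\big)=\widetilde O\big(n^{1+2/p+O(1/k)}\sqrt m\big)$$
steps, where the constant in $O(1/k)$ is absolute. Choose $k$ and $p$ so that the excess exponent is at most $\varepsilon/2$. The logarithmic factors are then $O(n^{\varepsilon/2})$. Every step of the algorithm is deterministic. □

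*Proof of Corollary 1.2.* A multitape Turing machine that runs in $T$ steps on inputs of a fixed length is simulated by a Boolean circuit of size $O(T\log T)$ [PF79]. Take $m=n^2$ and use fixed-width encodings. This gives minimum-cost flow circuits of size $O(n^{2+\varepsilon})$ for every $\varepsilon>0$, so the least size is at most $n^{2+o(1)}$.

For maximum flow, give all arcs cost zero and add a return path from $t$ to $s$, through a new vertex, with cost $-1$ and ample capacity. For the optimal potential $y$, the original vertices with $y_v\le y_s$ form a minimum cut. Minimum-cost perfect matching is the case of unit demands.

For distances, give missing arcs a large polynomial length, give every arc capacity $n$, and send one unit from the source to every other vertex. The flow on a shortest-path tree is optimal and saturates no arc. Every optimal potential is therefore tight on that tree, and its differences from the source are the distances.

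Finally, the perfect matching function depends on all $n^2$ input bits, so it needs at least $n^2-1$ gates. □

## A Construction of the pieces

We prove Theorem 3.1. The construction follows the recursive use [CGL+20] of the cut-matching game of [KKOV07]. Its matching player is the one used in [CS20], based on [GPV93]. Those papers work on a RAM or in a distributed network, so we give a complete proof in terms of passes. We need only the inequality (4), which lets us dispense with induced expanders.

Throughout, an undirected multigraph $\mathcal G$ has $N\le n^{O(1)}$ *terminals* placed at its vertices, with repetitions allowed, and has $\widetilde O(N)$ vertices and edges. A *$(\beta,\phi)$-cut* has at least $\beta N$ terminals on each side and at most $\phi\beta N$ crossing edges. Put $\mathcal E_{\mathcal G}(h)=\sum_{uv}(h_u-h_v)^2$. A set $X$ of terminals is *$\gamma$-linked* if every vertex vector $h$ satisfies
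$$\min_z\sum_{v\in X}(h_v-z)^2\le\gamma\,\mathcal E_{\mathcal G}(h).$$

### A.1 Short matchings or a balanced cut

**Lemma A.1.** *Let $\beta\le1/3$ and $\phi$ be inverse polylogarithmic. Suppose we are given at most $K$ pairs $(A_i,B_i)$ of terminal sets, all of these sets disjoint, with $|A_i|\le|B_i|$. In $\widetilde O(NK^2)$ steps one can either find a $(\beta,\phi)$-cut, or match all but $2\beta N$ terminals of $\bigcup_iA_i$ to distinct terminals of the corresponding sets $B_i$, along paths of polylogarithmic length and congestion.*

*Proof.* Let $\mathcal G$ have $M$ edges and $N_{\mathcal G}$ vertices. Put
$$s=1+\lceil2M/(\phi\beta N)\rceil,\qquad R=2s\lceil\log_2(2N_{\mathcal G})\rceil,\qquad\chi=\lceil2R/(\phi\beta)\rceil.$$
Make $\chi$ copies of every edge.

**Blocking short paths.** Treat the pairs consecutively, calling the terminals of $A_i$ sources and those of $B_i$ sinks. For each pair, take $r=0,\dots,R$ in turn. Compute the distances to the unmatched sinks, up to $r$, in the remaining copies. Place a token at each remaining source at distance $r$.

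In one round, every active token claims an unclaimed copy leading one layer closer and moves along it. At distance zero it claims an unmatched sink and finishes. Sorting resolves competing claims. A token that finds nothing left to claim retreats one edge, or dies if it is at its source. Stop when at most $\beta N/(K(R+1))$ tokens are active, and discard their sources. Delete the copies on the paths of all finished and discarded tokens.

Each copy is traversed at most twice, so there are $\widetilde O(N)$ moves and hence $\widetilde O(K)$ rounds. Over all pairs and all $r$ this is $\widetilde O(K^2)$ passes.

If a token retreats from a vertex or dies there, then everything it could have claimed there has been claimed. A claimed copy is eventually deleted or retreated along. By induction on the layer, no descending path to an unmatched sink survives from such a vertex. Thus all remaining sources are at distance greater than $r$ from the unmatched sinks.

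In total at most $\beta N$ sources are discarded, and at most $RN/\chi\le\phi\beta N/2$ edges lose all their copies. Let $\mathcal G'$ be the graph of the other edges.

**A large ball or a cut.** Maintain a vertex set $Y$ and a radius such that the ball around $Y$ in $\mathcal G'$ misses at most $\beta N$ terminals. Start with all vertices and radius zero. Split $Y$ into halves. The ball around one half contains at least $(1-\beta)N/2\ge\beta N$ terminals; grow it by $s$ layers.

If it still misses more than $\beta N$ terminals, then the $s$ intermediate balls all have at least $\beta N$ terminals on each side. Their boundaries are disjoint, so one has at most $\phi\beta N/2$ edges of $\mathcal G'$. It is a $(\beta,\phi)$-cut of $\mathcal G$. Otherwise continue with this half.

If no cut is found, we end with a ball of radius at most $R/2$ about one vertex that misses at most $\beta N$ terminals. For each pair, either all remaining sources or all unmatched sinks lie outside this ball. The unmatched sinks are at least as numerous as the remaining sources. So at most $\beta N$ sources remain in total. □

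### A.2 A balanced cut or a linked set

**Lemma A.2.** *Let $N\le K^j$ be a power of two, where $j$ is a constant, and let $\phi$ be inverse polylogarithmic. For some polylogarithmic $1/\beta$ and $\gamma$, one can find in $\widetilde O(NK^2)$ steps either a $(\beta,\phi)$-cut or a $\gamma$-linked set of at least $N/2$ terminals.*

*Proof.* We use induction on $j$; the case $N=1$ is trivial. Split the terminals into $\min\{K,N\}$ blocks of equal size $N'\le K^{j-1}$. We build a graph $W$ on the terminals from matchings supplied by Lemma A.1, with $\beta$ chosen below. If that lemma ever returns a cut, we return it. Otherwise we complete each partial matching with *fake* edges so that it covers every $A_i$.

**Inside the blocks.** Each block has a graph $W_i$, initially empty. In each round, apply the induction hypothesis with $\phi'=1/10$ to every unfinished $W_i$, with one terminal per vertex.

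- If it returns a cut, let $A_i$ be the smaller side and $B_i$ the other side.
- If it returns a linked set, let $B_i$ be that set and $A_i$ its complement in the block. The block is finished after this round.

Match all these pairs by one application of Lemma A.1, and add the matchings to the graphs $W_i$.

To bound the game, let a particle start at $v$ and process the matchings of its block in order, crossing an incident edge with probability $1/2$. Let $P_v$ be its distribution. Summed over starting vertices, each edge carries mass $1/2$ in each direction. For a returned cut this gives $\sum_{v\in A_i}P_v(B_i)\le|A_i|/20$. Hence at least half of the $v\in A_i$ have $P_v(A_i)\ge9/10$.

The new matching averages such a $P_v$ with a permutation of itself that has mass at most $1/10$ on $A_i$. By Pinsker's inequality its entropy rises by an absolute constant. No entropy falls, and their sum is at most $N'\ln N'$. The sets $A_i$ therefore have total size $O(N'\log n)$ over all rounds.

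In particular, $W_i$ always has $O(N'\log n)$ edges. This fixes the parameters $\beta',\gamma'$ of the recursive calls independently of $\beta$, and there are $O(\log n/\beta')$ rounds. After its last round, the whole block is $\gamma_1$-linked in $W_i$, where $\gamma_1=3\gamma'+2$.

**Between the blocks.** Identify the blocks with the vertices of a hypercube. For each coordinate, use Lemma A.1 to match the pairs of blocks that differ in that coordinate. Let $W$ consist of these matchings and all the $W_i$.

The hypercube has spectral gap $2$, and a perfect matching between two blocks has energy at least $N'$ times the squared difference of their means. Splitting the variance into its parts within and between blocks shows that the set of all terminals is $\gamma_1$-linked in $W$. Let $D=O(\log n/\beta')$ bound the total number of applications of Lemma A.1. Then $W$ has maximum degree at most $D$ and at most $2\beta ND$ fake edges.

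**Avoiding fake edges.** Consider the walk with transition matrix $\mathbf I-\mathbf L_W/(2D)$. Its spectral gap is at least $1/(2D\gamma_1)$. After $t=O(D\gamma_1\log n)$ steps, all transition probabilities are at least $1/(2N)$. Set $\beta=1/(32t)$.

Start one walk at every terminal. In each step, each edge is crossed $1/D$ times in expectation. The probabilities of using a fake edge therefore sum to at most $2t\beta N=N/16$. Let $X$ be the set of terminals for which this probability is at most $1/8$. Then $|X|\ge N/2$, and $X$ is computed exactly by $t$ sparse matrix–vector products.

Given $h$, let $z$ be a median of its values at the terminals. From $v\in X$, with probability at least $1/4-1/8$, the walk avoids fake edges and ends at a terminal whose value is $z$ or lies on the other side of $z$. On that event, $(h_v-z)^2$ is at most $t$ times the sum of its squared increments. Summing over $v$ gives
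$$\sum_{v\in X}(h_v-z)^2\le\frac{8t^2}{D}\sum_{uv\in W\text{ not fake}}(h_u-h_v)^2\le8t^2R\chi\,\mathcal E_{\mathcal G}(h),$$
where $R$ and $\chi$ are the length and congestion bounds of Lemma A.1.

Each round makes recursive calls on $N$ terminals in total. There are polylogarithmically many rounds and the depth is constant, which gives the time bound. □

### A.3 The partition

*Proof of Theorem 3.1.* Orient the $M$ edges arbitrarily and put one terminal at the tail of each. Set $\phi=1/(8\log_2(2M))$, and start with one cluster containing all vertices. A cluster $U$ with $t(U)>0$ terminals spans at most $t(U)$ edges. Apply Lemma A.2 to the graph it induces, ignoring isolated vertices without terminals and using $N$ of its terminals, where $N$ is the largest power of two at most $t(U)$.

If a cut is returned, split the cluster and continue on both sides. Each side has at least $\beta t(U)/2$ terminals, so the splitting has polylogarithmic depth. Charge the crossing edges to the terminals on the side with fewer terminals. Each terminal is charged at most $\log_2M$ times, by at most $\phi$ each time. Thus at most $M/8$ edges are cut.

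Every final cluster $U$ with terminals has a linked set $X_U$ of at least $t(U)/4$ terminals. Its piece consists of the uncut edges whose terminals lie in $X_U$. These pieces are vertex-disjoint and contain at least $M/8$ edges. Remove them and repeat on the remaining edges. After $O(\log n)$ repetitions every edge is in a piece.

To prove (4), fix $h$ and a final cluster $U$. Let $\bar h$ be $h-z$ clipped to $[-1,1]$, where $z$ is chosen by continuity so that $\bar h$ sums to zero over $X_U$. Then
$$\sum_{v\in X_U}q(h_v-z)=\sum_{v\in X_U}\bar h_v^2\le\gamma\sum_{uv\text{ inside }U}(\bar h_u-\bar h_v)^2\le4\gamma\sum_{uv\text{ inside }U}q(h_u-h_v).$$
This bounds the terms at the tails. The terms at the heads follow from $q(s+t)\le2q(s)+2q(t)$. The clusters of one repetition are disjoint, so summing over clusters and repetitions proves (4) with $\Gamma=O(\gamma\log n)$. □
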